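\documentclass[runningheads]{llncs}
\usepackage{amssymb,amsmath}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\rank}{rank}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\RR}{\mathbb R}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Lower Bounds for Pure Dynamic Programming on the $\Delta$-modular Multidimensional Knapsack Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
For fixed $m$, Gribanov solved bounded $\Delta$-modular integer programs with $m$ equations in $O(n\Delta^{m+1})$ operations, by one linear program followed by a dynamic program. He also gave an FPTAS for the $\Delta$-modular $m$-dimensional knapsack problem with $O(n(1/\varepsilon)^{m+3}\Delta)$ operations. He asked for a lower bound $\Delta^{\Omega(m)}$, for a lower bound $2^{\Omega(m\log m)}$ in the $\Delta$-modular setting, and for lower bounds on approximation schemes.

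We prove all three, unconditionally, for pure dynamic programming, that is, for $(\max,+)$ circuits that may depend arbitrarily on the constraints and on the optimal LP vertex. For fixed $m$ such circuits need $\Omega(\Delta^{m/2-1})$ gates on instances with $n\le\Delta$, and $O(n\log n\cdot\Delta^{m/2+3})$ gates suffice for every bounded program in standard form. So the right exponent is $m/2+O(1)$. If the circuit may also depend on the sorted order of the costs, $\Omega(\Delta^{m/4-2})$ gates are still needed. Circuits that select a $(1-\varepsilon)$-approximate feasible solution need $\Omega((1/\varepsilon)^{m/2-1})$ gates. The lower bounds concern this model only, and not arbitrary algorithms.
\end{abstract}

\section{Introduction}

\subsection{Basic Definitions And Notations}

For an integer matrix $A$, let $\Delta_k(A)$ be the largest absolute value of a $k\times k$ minor, and put $\Delta(A)=\Delta_{\rank A}(A)$. We write $\one$ for the all-ones vector, $e_i$ for unit vectors, and $a\circ x$ for the coordinatewise product.

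An \emph{instance} is a triple $A\in\ZZ^{m\times n}$, $b\in\ZZ^m$, $u\in\ZZ_+^n$. As in \cite{G}, we consider two problems:
\begin{align}
&\max\{c^\top x\colon Ax\le b,\ 0\le x\le u,\ x\in\ZZ^n\},\qquad A,b,c\ge0,\tag{$m$-BKP}\label{BKP}\\
&\max\{c^\top x\colon Ax=b,\ 0\le x\le u,\ x\in\ZZ^n\},\qquad \rank A=m.\tag{$m$-BILP}\label{BILP}
\end{align}
The optimal value, as a function of the costs, is denoted by $\OPT(c)$.

\begin{definition}
A \emph{circuit} is a finite sequence of functions of $c\in\RR^n$, called gates. Each gate is a linear form with rational coefficients, or $\max\{f,g\}$, or $\mu f+\nu g$, where $f,g$ are earlier gates and $\mu,\nu$ are positive rationals. The last gate is the output, and the number of gates is the \emph{size}.

A circuit is \emph{correct near $c^0$} if its output equals $\OPT$ on some neighborhood of $c^0$. It is \emph{sound} if its output equals $\max_{z\in V}c^\top z$ for some set $V$ of feasible integer solutions.
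\end{definition}

The usual model of pure dynamic programming, the tropical circuit \cite{Jukna}, is the special case with inputs $c_j$ and $\mu=\nu=1$. Our version also admits negated costs, reduced costs and averaging. Gates are continuous and positively homogeneous, so a circuit that is correct on the integer points of an open cone is correct near every point of that cone.

\subsection{Description of Results and Related Work}

The exact algorithms of Eisenbrand and Weismantel \cite{EW} and of Gribanov \cite{G} have two stages. They find an optimal vertex $x^*$ of the LP relaxation, and then compute a longest path in an acyclic graph determined by $A,b,u,x^*$. The arc lengths are linear in $c$, so the second stage evaluates a circuit. For fixed $m$ the graphs in \cite{G} have $O(n\Delta^{m+2})$ arcs, and a queue brings the running time down to $O(n\Delta^{m+1})$.

If $x^*$ is the unique LP optimum at $c^0$, then it remains so near $c^0$. Hence every method of this type supplies a circuit that is correct near $c^0$. Our main result bounds the size of such circuits. Throughout, $C=2^{15}$.

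\begin{theorem}\label{th:lower}
Let $m\ge3$ and $\Delta$ be integers. In each of the two cases below there are a nonnegative instance and a positive integer vector $c^0$ with the following properties, for both \ref{BKP} and \ref{BILP}. There are $n\le\Delta$ variables, $u_j\le2$, all minors of $A$ are at most $\Delta$ in absolute value, and the LP optimum at $c^0$ is unique. Moreover:
\begin{enumerate}
\item[(a)] If $\Delta\ge Cm^3$, every circuit that is correct near $c^0$ has size at least
$$\Delta^{-1}\bigl(\Delta/(Cm^3)\bigr)^{m/2}.$$
\item[(b)] If $\Delta\ge Cm^5$, the columns of $A$ are pairwise distinct, so are the entries of $c^0$, and every circuit that is correct near $c^0$ has size at least
$$\Delta^{-2}\bigl(\Delta/(Cm^5)\bigr)^{m/4}.$$
\end{enumerate}
\end{theorem}

Section \ref{sec:lower} contains the proof. The instances in (a) have many equal columns with equal costs, so they say nothing about methods that first sort the items. In (b) the sorted order of the costs is constant near $c^0$, and the circuit may depend on it.

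\begin{corollary}\label{cor}
Circuits chosen from $A,b,u$, the LP optimum and the sorted order of the costs cannot solve either problem in size $f(m)\,n^{O(1)}\Delta^{o(m)}$, for any function $f$. They need size $2^{\Omega(m\log m)}$ already for $n,\Delta\le m^6$.
\end{corollary}

The exponent in Theorem \ref{th:lower}(a) is optimal up to an additive constant.

\begin{theorem}\label{th:upper}
Fix $m$. Take a feasible instance of \ref{BILP} with $\Delta=\Delta(A)$, and a vertex $x^*$ of its LP relaxation. There is a sound circuit of size
$$O\bigl(n\log(2n)\cdot\Delta^{m/2+3}\bigr)$$
that outputs $\OPT(c)$ for every $c$ at which $x^*$ is LP-optimal.
\end{theorem}

It is proved in Section \ref{sec:upper}. With slack variables, the bound extends to \ref{BKP} when the minors of all orders are bounded by $\Delta$, as they are in Theorem \ref{th:lower}.

Next we turn to approximation.

\begin{theorem}\label{th:apx}
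Let $m\ge3$ and $0<\varepsilon\le1/(4Cm^4)$. There are an instance of \ref{BKP} with $n,\Delta(A)\le1/\varepsilon$ and an LP vertex $x^*$ with the following property. If a sound circuit outputs at least $(1-\varepsilon)\OPT(c)$ for all $c\in\ZZ^n_+$ at which $x^*$ is the unique LP optimum, then its size is at least
$$\varepsilon\cdot(4Cm^4\varepsilon)^{-m/2}.$$
If the guarantee is required for all $c\in\ZZ_+^n$, the same bound holds for an instance with $n\le1/\varepsilon$ and a totally unimodular matrix.
\end{theorem}

The FPTAS of \cite{G} is not literally a circuit, since it rounds the costs and treats light items greedily. However, for the cost vectors in our proof every item of nonzero cost is heavy, so all the work falls on its dynamic programming table. That table cannot be replaced by a sound circuit of size $f(m)\,n\Delta\,(1/\varepsilon)^a$ with $a<m/2-3$.

Finally, we consider the largest entry $\Delta_1=\Delta_1(A)$ as the parameter.

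\begin{theorem}\label{th:entry}
Let $m\ge3$ and $q\ge2$ be integers with $q^{m-1}\ge Cm^3$. There are an instance of \ref{BILP} with $\Delta_1\le q+1$ and $n\le2q^{m-1}$, and a vector $c^0$ with a unique LP optimum, such that every circuit that is correct near $c^0$ has size at least
$$q^{(m-1)(m-2)/2}\,(Cm^3)^{-m/2}.$$
\end{theorem}

Theorems \ref{th:apx} and \ref{th:entry} are proved in Section \ref{sec:rest}. By Hadamard's inequality, Theorem \ref{th:upper} gives size $O(n\log(2n)\,\Delta_1^{m^2/2+3m})$ for fixed $m$. Thus the exponent of $\Delta_1$ is $m^2/2+O(m)$. For $q=2$ and large $m$ we get the lower bound $2^{m^2/2-O(m\log m)}$, with entries of absolute value at most $3$.

\begin{remark}[Unrestricted algorithms]
Chen, Mao and Zhang \cite{CMZ} recently solved \ref{BILP} for fixed $m$ with dependence $\Delta_1^{2m+\eta}$ on $\Delta_1$, for any $\eta>0$. The exponent was lowered further in \cite{CLMZ}. That paper also reports a $2^{O_\eta(m\log^2m)}\Delta_1^{(1+\eta)m}$ algorithm of Jansen and Schumacher, up to a polynomial factor in the input length. So Theorem \ref{th:entry} is false for unrestricted algorithms. These algorithms let the costs steer their search through further LP computations, and Theorem \ref{th:entry} shows that one LP followed by a fixed recurrence could not have matched them.

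Our hard instances are themselves easy outside the model. For example, those of Theorem \ref{th:lower}(a) become flow problems after branching on one variable.
\end{remark}

\begin{remark}[Earlier lower bounds]
Conditional lower bounds for programs with few constraints appear in \cite{FPRS,KPW,JR}, and for multidimensional knapsack in \cite{DKM,BDW}. The pseudopolynomial ones are stated in terms of entries or capacities. Translated by Hadamard's inequality, they give exponents of $\Delta$ that do not exceed $2$. The bound $2^{\Omega(m\log m)}$ of \cite{KPW} does not control $\Delta$, which is why \cite{G} asks for a $\Delta$-modular version. Without upper bounds on the variables, dynamic programming achieves $2^{O(m)}\Delta^2$ up to polynomial factors \cite{GKC}, in contrast to Corollary \ref{cor}.

Unconditional bounds for tropical circuits go back to Jerrum and Snir \cite{JS}, whose result for the assignment problem is $2^{\Theta(m)}$ in our notation. See \cite{Jukna,KN} for later work and \cite{JSe} for approximation. We follow their plan of showing that each gate accounts for few solutions. Descending to a gate at which a graph becomes split is familiar from treewidth arguments such as \cite{KPR}. Hertrich and Loho \cite{HL} bound circuits with linear inputs and positive weights by extension complexity. That method cannot give Theorem \ref{th:lower}(a), where the relevant polytope has only $O(n)$ facets. We use instead the bounding boxes of the gates, together with an inequality of Littlewood--Offord type.
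\end{remark}

\section{Proof of Theorem \ref{th:lower}}\label{sec:lower}

\subsection{From Circuits to Polytopes}

A \emph{construction} of a polytope $P$ is a sequence $P_1,\dots,P_s=P$ in which each member is a rational point, a sum $\mu P_h+\nu P_{h'}$ with positive rationals $\mu,\nu$, or a hull $\conv(P_h\cup P_{h'})$. The \emph{operands} $P_h,P_{h'}$ are earlier members and may coincide. The \emph{length} is $s$.

\begin{lemma}\label{lm:local}
Suppose that a circuit of size $s$ is correct near $c^0$. Then the convex hull of the optimal integer solutions at $c^0$ has a construction of length $s$, and so does each of its coordinate projections.
\end{lemma}
\begin{proof}
All gates are finite convex functions. Replace each gate by its subdifferential at $c^0$. A linear form gives a rational point, and $\mu f+\nu g$ gives $\mu\,\partial f+\nu\,\partial g$. A maximum gives the convex hull of the subdifferentials of those arguments that attain it at $c^0$. The output gives $\partial\OPT(c^0)$, which is the convex hull of the optimal solutions. Projections commute with sums and hulls. \qed
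\end{proof}

\subsection{The Interval Matrix}

Fix $d\ge2$ and a positive multiple $N$ of $8$. Consider the complete graph on the vertices $1,\dots,d+1$. An \emph{item} is a pair $j=(e,l)$, where $e$ is an edge and $l\in\{1,\dots,N\}$. The set $J$ of all items has size $Nd(d+1)/2\le d^2N$.

Let $T\in\{0,1\}^{d\times J}$ be the following matrix. For $e=\{v,w\}$ with $v<w$, the column of $(e,l)$ has ones exactly in the rows $v,\dots,w-1$. The ones in each column are consecutive, so $T$ is totally unimodular. It has rank $d$ and no zero column.

Put $\partial_j=e_v-e_w\in\ZZ^{d+1}$ for the same item $j$. The vector $\sum_jx_j\partial_j$ consists of the successive differences of $(0,Tx,0)$. So this vector, its first $d$ coordinates, and $Tx$ all determine one another.

\begin{lemma}\label{lm:fiber}
There is $\beta\ne0$ such that $F=\{x\in\{0,1\}^J\colon Tx=\beta\}$ satisfies
$$|F|\ge2^{|J|}(5dN)^{-d/2}.$$
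\end{lemma}
\begin{proof}
Let $x$ be uniform in $\{0,1\}^J$. Each coordinate of $\sum_jx_j\partial_j$ is an integer random variable of variance $dN/4$. Its entropy is at most
$$\tfrac12\ln\bigl(2\pi e(dN/4+1/12)\bigr)\le\tfrac12\ln(5dN).$$
To see this, add independent uniform noise on $[0,1]$ and compare with a Gaussian. Hence $Tx$ has entropy at most $\frac d2\ln(5dN)$, and it takes some value $\beta$ with probability at least $(5dN)^{-d/2}$. Since $2^{N(d+1)}>5dN$, we have $|F|>1$, so $\beta\neq0$. \qed
\end{proof}

\subsection{Splitting the Equations}

The next inequality is the form of Hal\'asz's theorem \cite{Hal} due to Ferber, Jain and Zhao \cite{FJZ}. We include the short proof.

\begin{lemma}\label{lm:LO}
Let $(\xi_j)_{j\in J}$ be rational vectors and let $\ell$ be even. Suppose that there are disjoint sets $I_1,\dots,I_\ell\subseteq J$, each indexing $r$ linearly independent vectors. Then, for uniform $x\in\{0,1\}^J$, the sum $\sum_jx_j\xi_j$ takes any given value with probability at most $\ell^{-r/2}$.
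\end{lemma}
\begin{proof}
Scale the vectors to be integral and let $\theta$ be uniform on the torus. By Fourier inversion and H\"older's inequality, the probability is at most
$$
\mathbb E\prod_{t=1}^\ell\prod_{j\in I_t}|\cos(\pi\theta^\top\xi_j)|
\le\prod_{t=1}^\ell\Bigl(\mathbb E\prod_{j\in I_t}\cos^\ell(\pi\theta^\top\xi_j)\Bigr)^{1/\ell}.
$$
For each $t$ the numbers $\theta^\top\xi_j \bmod 1$, $j\in I_t$, are independent and uniform. So the right side equals $\bigl(2^{-\ell}\binom{\ell}{\ell/2}\bigr)^r\le\ell^{-r/2}$. \qed
\end{proof}

For $a\in\QQ_{\ge0}^J$, let $G(a)$ be the graph on $1,\dots,d+1$ that contains an edge $e$ if and only if $a_{(e,l)}\ne0$ for at least $N/2$ values of $l$. Put
$$\delta=(4/N)^{d-1}.$$

\begin{lemma}\label{lm:split}
Let $a,a'\in\QQ_{\ge0}^J$. Suppose that $G(a)$ and $G(a')$ are disconnected and $G(a+a')$ is connected. Then at most $\delta2^{|J|}$ vectors $x\in\{0,1\}^J$ have prescribed values of
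$$Tx,\qquad T(a\circ x),\qquad T(a'\circ x).$$
\end{lemma}
\begin{proof}
Put $p_j=(1,a_j,a_j')$ and $\xi_j=\partial_j\otimes p_j$. Thus $\xi_j$ has one block of length three for each vertex. The blocks at the two ends of the edge of $j$ are $p_j$ and $-p_j$, and the others are zero. The three prescribed values determine $\sum_jx_j\xi_j$. Note that $p_j$ and $p_{j'}$ are linearly independent whenever they are different.

Choose a set $W=\{v_1,v_2,v_3\}$ of three vertices that lies neither in one component of $G(a)$ nor in one component of $G(a')$. For this, take any vertex, add a vertex outside its component in each of the two graphs, and pad the set if necessary. Since $G(a+a')$ is connected, the other vertices can be ordered as $v_4,\dots,v_{d+1}$ so that each has an earlier neighbor in $G(a+a')$. Let $J_i$ be the set of items whose edge joins $v_i$ to an earlier vertex. These sets are disjoint.

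Fix $i\ge4$. Some edge from $v_i$ to $W$ is missing from $G(a)$, since otherwise $W$ would lie in one component. So at least $N/2$ items of $J_i$ have $a_j=0$. Likewise, at least $N/2$ have $a'_j=0$. By the choice of the order, at least $N/2$ have $a_j+a_j'\ne0$. No item has all three properties. Therefore, for every vector $p$, at least $N/2$ items of $J_i$ have $p_j\neq p$.

Take a maximal collection of disjoint pairs $\{j,j'\}\subseteq J_i$ with $p_j\ne p_{j'}$. All uncovered items have the same vector $p$. Hence at least $N/2$ items are covered, and there are at least $N/4$ pairs.

For $t=1,\dots,N/4$, let $I_t$ consist of the $t$-th pair of each $J_i$ with $i\ge4$, and the $t$-th item of each of $J_2$ and $J_3$. The sets $I_t$ are disjoint and have size $2(d-2)+2=2d-2$.

The vectors $\xi_j$, $j\in I_t$, are linearly independent. Indeed, in a nontrivial combination, take the largest $i$ for which an item of $J_i$ has a nonzero coefficient. Items of the earlier sets do not touch $v_i$. So the block at $v_i$ is a nontrivial combination of one or two independent vectors $p_j$, and it is nonzero.

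Now apply Lemma \ref{lm:LO} with $\ell=N/4$ and $r=2d-2$. \qed
\end{proof}

\subsection{Counting the Gates}

\begin{lemma}\label{lm:count}
Let $X\subseteq\{0,1\}^J$ be a nonempty set on which $Tx$ is constant. Every construction of $\conv X$ has length at least $|X|/(2\delta2^{|J|})$.
\end{lemma}
\begin{proof}
Let $P_1,\dots,P_s$ be a construction, and discard the members on which $P_s$ does not depend. If a linear map is constant on a sum or on a hull, it is constant on both operands. Hence $y\mapsto Ty$ is constant on every $P_g$.

Let $\{y\colon l^g\le y\le l^g+a^g\}$ be the smallest axis-parallel box containing $P_g$. The vector $a^g$ is rational and nonnegative. Call $P_g$ \emph{wide} if $G(a^g)$ is connected. A point is not wide.

We will twice use the inequality
\begin{equation}\label{eq:fixed}
2^{-dN/2}\le\delta,
\end{equation}
which follows from $2^{N/2}\ge N/4\ge1$. If $P_s$ is not wide, then $G(a^s)$ misses at least $d$ edges, and at least $dN/2$ coordinates are constant on $X$. Then $|X|\le\delta2^{|J|}$ by \eqref{eq:fixed}, and there is nothing to prove. So assume that $P_s$ is wide.

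For $x\in X$, the \emph{$x$-corner} of $P_g$ is the vertex $l^g+a^g\circ x$ of its box. Call $P_g$ \emph{tight for $x$} if it contains its $x$-corner. We record four facts.
\begin{enumerate}
\item $P_s$ is tight for $x$. Indeed, $x\in P_s\subseteq[0,1]^J$, so the $x$-corner is $x$ itself.
\item If $P_g$ is tight for $x$, then $T(a^g\circ x)$ has a value that depends only on $g$. This is because $T$ is constant on $P_g$.
\item If $P_g=\mu P_h+\nu P_{h'}$ is tight for $x$, then both operands are tight for $x$. The box of $P_g$ is the same combination of the two boxes. So if the corner is written as $\mu y+\nu y'$ with $y\in P_h$ and $y'\in P_{h'}$, then every coordinate of $y$ and $y'$ is at the corresponding end of its range.
\item If $P_g=\conv(P_h\cup P_{h'})$ is tight for $x$, then some operand is tight for $x$ and has the same $x$-corner. The corner is an extreme point of $P_g$, so it lies in an operand. The box of this operand is contained in the box of $P_g$, so the point is its $x$-corner too.
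\end{enumerate}

Given $x\in X$, start at $P_s$ and move to an operand that is wide and tight for $x$, as long as one exists. Charge $x$ to the member $P_g$ at which this stops. It is wide and tight for $x$, and it is a sum or a hull. It remains to show that each member is charged at most $2\delta2^{|J|}$ times.

Suppose that $P_g=\mu P_h+\nu P_{h'}$. By fact 3 both operands are tight, so neither is wide. The vectors $a^h+a^{h'}$ and $a^g$ have the same support, so $G(a^h+a^{h'})$ is connected. By fact 2 and Lemma \ref{lm:split}, at most $\delta2^{|J|}$ vectors are charged to $P_g$.

Suppose that $P_g$ is a hull, and let $P_h$ be an operand given by fact 4. It is not wide. Put $a'=a^g-a^h\ge0$. Equality of the corners means that
$$a'\circ x=l^h-l^g.$$
If $G(a')$ is disconnected, then Lemma \ref{lm:split} applies to $a^h$ and $a'$. If $G(a')$ is connected, then the displayed equation determines at least $dN/2$ coordinates of $x$, and \eqref{eq:fixed} applies. In both cases there are at most $\delta2^{|J|}$ such vectors $x$. There are at most two choices of $h$, which completes the proof. \qed
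\end{proof}

For the set $F$ of Lemma \ref{lm:fiber}, it follows that every construction of $\conv F$ has length at least
\begin{equation}\label{eq:L}
L(d,N):=\frac12\Bigl(\frac N4\Bigr)^{d-1}(5dN)^{-d/2}=\frac2N\Bigl(\frac N{80d}\Bigr)^{d/2}.
\end{equation}

\subsection{Putting Things Together}

The system $Tx=\beta$, $0\le x\le\one$, has integral vertices, so an LP alone would solve it. One large item makes the LP optimum uninformative, at a small price in the minors.

\begin{lemma}\label{lm:embed}
Let $M\in\ZZ_+^{m\times J}$ have no zero column, and let $\gamma\ne0$ be such that $X=\{x\in\{0,1\}^J\colon Mx=\gamma\}$ is nonempty. Take $\lambda>0$ in $\ZZ^m$ and an integer $\tau>2\lambda^\top\gamma$. Put
$$A=(M\;\;2\gamma),\qquad b=3\gamma,\qquad u=(\one,2),\qquad c^0=(M^\top\lambda,\tau).$$
For both problems, the unique LP optimum at $c^0$ is $(0,3/2)$, and the set of optimal integer solutions is $X\times\{1\}$. Also, $\Delta_k(A)\le2|J|\,\Delta_k(M)$ for $1\le k\le m$.
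\end{lemma}
\begin{proof}
A feasible point $(x,y)$ of the relaxation has $Mx\le(3-2y)\gamma$, so $y\le3/2$. Its value is at most
$$(3-2y)\lambda^\top\gamma+\tau y,$$
with equality exactly when $Mx=(3-2y)\gamma$. This bound is strictly increasing in $y$. At $y=3/2$ it is attained only by $x=0$. The largest integer value of $y$ is $1$, and there the integer points attaining the bound are those with $x\in X$.

The last column of $A$ is twice a sum of at most $|J|$ columns of $M$. Linearity of the determinant in this column gives the bound on the minors. \qed
\end{proof}

\paragraph{Part (a).}
Take $d=m$ and $N=8\lfloor\Delta/(16m^2)\rfloor$, so that $\Delta/(4m^2)\le N\le\Delta/(2m^2)$ and $|J|\le\Delta/2$. Apply Lemma \ref{lm:embed} with
$$M=T,\qquad\gamma=\beta,\qquad\lambda=\one,\qquad\tau=2\|\beta\|_1+1.$$
The instance has $|J|+1\le\Delta$ variables, and its minors are at most $2|J|\le\Delta$. By Lemma \ref{lm:local} and \eqref{eq:L}, a circuit that is correct near $c^0$ has size at least
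$$L(m,N)\ge\Delta^{-1}\bigl(\Delta/(320m^3)\bigr)^{m/2}.$$

\paragraph{Part (b).}
Take $d=m-1$ and $N=8\lfloor\frac18\sqrt{\Delta/m^3}\rfloor$, so that $\Delta/(4m^3)\le N^2\le\Delta/m^3$. Now $|J|\le m^2N/2$. Let $M$ be $T$ with one more row, whose entry at the item $(e,l)$ is $l$. Then $M$ has rank $m$ and pairwise distinct columns. Expansion along the new row shows that its minors are at most $mN$.

The new row takes at most $|J|N$ values on $\{0,1\}^J$. Choose its most frequent value $\omega$ on $F$, and put $\gamma=(\beta,\omega)$. The set $X$ of Lemma \ref{lm:embed} then satisfies $X\subseteq F$ and $|X|\ge|F|/(|J|N)$.

Choose $\lambda$ outside finitely many hyperplanes, so that the entries of $M^\top\lambda$ are distinct. Choose $\tau$ larger than all of them and than $2\lambda^\top\gamma$. The column $2\gamma$ differs from all the others, since $2\beta$ is not a $0/1$ vector. There are at most $\Delta$ variables, and the minors of $A$ are at most $2|J|mN\le m^3N^2\le\Delta$.

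By Lemmas \ref{lm:local} and \ref{lm:count}, a circuit that is correct near $c^0$ has size at least
$$
\frac{L(m-1,N)}{|J|N}\ge\frac1{m^2N^4}\Bigl(\frac N{80m}\Bigr)^{m/2}\ge\Delta^{-2}\Bigl(\frac\Delta{25600\,m^5}\Bigr)^{m/4}.
$$
This proves Theorem \ref{th:lower}. Corollary \ref{cor} follows from (b), by letting $\Delta$ grow for a large fixed $m$, and by taking $\Delta=m^6$, respectively.

\section{Proof of Theorem \ref{th:upper}}\label{sec:upper}

We run the dynamic program of \cite{EW,G} in several random orders. Random orders were used to narrow the table of the one-dimensional knapsack problem in \cite{BC,HX}.

We need the proximity theorem of \cite{EW}, in the form given in \cite{LPSX}. If the instance is feasible and $x^*$ is an optimal LP vertex, then some optimal integer solution lies within $l_1$-distance $m(2m+1)^m\Delta$ of $x^*$.

Put $\bar x=\lfloor x^*\rfloor$, $b'=b-A\bar x$ and $R=m(2m+1)^m\Delta+m$. The vertex $x^*$ has at most $m$ fractional coordinates. So whenever $x^*$ is LP-optimal, an optimal integer solution lies in the set
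$$Z=\{z\colon z\text{ is a feasible integer solution},\ \|z-\bar x\|_1\le R\}.$$
Clearly $|Z|\le(2n+1)^R$.

\subsection{The Circuit of One Order}

Let $B$ be an $m\times m$ submatrix of $A$ with $|\det B|=\Delta$. By Cramer's rule the entries of $B^{-1}A$ lie in $[-1,1]$, and hence $\|B^{-1}b'\|_\infty\le m$. Put
$$\rho=m+\lceil\sqrt{8mR}\,\rceil,\qquad S=\{y\in\ZZ^m\colon\|B^{-1}y\|_\infty\le\rho\}.$$
As in \cite{G}, we have $|S|\le(2\rho+1)^m\Delta$, because each of the $\Delta$ cosets of $B\ZZ^m$ contributes at most $(2\rho+1)^m$ points.

For each $j$, create $\min\{R,u_j-\bar x_j\}$ \emph{moves} $+e_j$ and $\min\{R,\bar x_j\}$ moves $-e_j$. There are at most $2nR$ moves. Adding any subset of them to $\bar x$ respects the bounds on the variables.

For an order $w_1,w_2,\dots$ of the moves, put $f(0,0)=0$ and
$$f(i,y)=\max\{f(i-1,y),\ f(i-1,y-Aw_i)+c^\top w_i\},\qquad y\in S.$$
Undefined terms are omitted, and $f(i,y)$ is undefined if both terms are. This takes $O(nR|S|)$ gates. If it is defined, the final value at $y=b'$, plus $c^\top\bar x$, is a maximum over feasible solutions. We say that the order \emph{covers} these solutions.

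\subsection{Choosing the Orders}

Fix $z\in Z$ and a set of $t\le R$ moves with sum $z-\bar x$. We claim that a uniformly random order covers $z$ with probability at least $1/2$. This is clear for $t=0$. Otherwise, it suffices that the image under $A$ of every partial sum of the $t$ moves lies in $S$.

Fix a coordinate of $B^{-1}Aw$. On the $t$ moves, taken in random order, it gives numbers $\eta_1,\dots,\eta_t\in[-1,1]$ whose sum $\sigma$ satisfies $|\sigma|\le m$. Put $D_r=\eta_1+\dots+\eta_r-r\sigma/t$. Then $D_r/(t-r)$ is a martingale for $r<t$, and $\mathbb ED_r^2\le r$. Doob's inequality at $r=\lfloor t/2\rfloor$ gives
$$\Pr\Bigl[\max_{r\le t/2}|D_r|\ge\sqrt{8mR}\Bigr]\le\frac{2t}{8mR}\le\frac1{4m}.$$
By reversing the order, the same bound holds for $r\ge t/2$. A union bound over both halves and all $m$ coordinates proves the claim.

Among $\lfloor R\log_2(2n+1)\rfloor+1$ independent orders, the expected number of points of $Z$ that no order covers is less than one. So some choice of the orders covers all of $Z$. The maximum of their circuits is sound, and it equals $\OPT(c)$ whenever $x^*$ is LP-optimal. Its size is
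$$O\bigl(n\log(2n)\cdot R^2(2\rho+1)^m\Delta\bigr).$$
For fixed $m$ we have $R=O(\Delta)$ and $\rho=O(\sqrt\Delta)$, which gives the stated bound.

\section{Proofs of Theorems \ref{th:apx} and \ref{th:entry}}\label{sec:rest}

\subsection{Approximation}

Put $\Delta=\lfloor1/(2m\varepsilon)\rfloor\ge1/(4m\varepsilon)\ge Cm^3$. Take the knapsack instance built in part (a) above, and let $x^*=(0,3/2)$. Suppose that a sound circuit with solution set $V$ has the stated guarantee.

Fix $x\in F$ and consider the costs $c=(x,\tau)$. A feasible point $(z,y)$ of the relaxation has value at most
$$\one^\top Tz+\tau y\le(3-2y)\|\beta\|_1+\tau y.$$
As in Lemma \ref{lm:embed}, it follows that $x^*$ is the unique LP optimum. The integer solution $(x,1)$ has value
$$\tau+\|x\|_1\le2m|J|+1+|J|<2m\Delta\le1/\varepsilon.$$
All values are integers, so the guarantee forces $V$ to contain a solution $(z,y)$ of at least this value. Then $y=1$ and $z\ge x$. Feasibility gives $Tz\le\beta=Tx$, and so $z=x$.

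Thus $V$ contains $F\times\{1\}$, the set of all optimal solutions at $c^0$. Since the circuit is sound, it is correct near $c^0$. By Theorem \ref{th:lower}(a) its size is at least
$$\Delta^{-1}\bigl(\Delta/(Cm^3)\bigr)^{m/2}\ge\varepsilon(4Cm^4\varepsilon)^{-m/2}.$$

For the last assertion, use the instance $(T,\beta,\one)$ with the same $N$. The costs $c=x$, for $x\in F$, show in the same way that $F\subseteq V$. The set $F$ consists of all optimal solutions at $T^\top\one$, so the circuit is correct near this vector. Lemma \ref{lm:local} and \eqref{eq:L} give the same bound.

\subsection{Small Entries}

We replace the large item by one that row operations can make small. Take $d=m$ and $N=8\lfloor q^{m-1}/(8m^2)\rfloor$, so that $N\ge q^{m-1}/(2m^2)$ and $|J|\le q^{m-1}$. Put
$$\gamma_i=q^{m-1}+q^{m-2}+\dots+q^{m-i},\qquad i=1,\dots,m.$$
Then $\beta_i\le|J|\le\gamma_i$. Consider the program
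$$Tx+s+2\gamma y=3\gamma,\qquad0\le x\le\one,\quad0\le s\le\gamma-\beta,\quad0\le y\le2.$$
It has $|J|+m+1\le2q^{m-1}$ variables. Take the costs $c^0=(T^\top\one,\,2\cdot\one,\,\tau)$ with $\tau=4\|\gamma\|_1+1$.

On the feasible set of the relaxation, the objective equals
$$(3-2y)\|\gamma\|_1+\one^\top s+\tau y\ \le\ 2(3-2y)\|\gamma\|_1+\tau y.$$
The right side is strictly increasing in $y$, so the unique LP optimum is $(0,0,3/2)$. Integer solutions have $y\le1$. By the left side, the optimal ones are exactly those with $y=1$, $s=\gamma-\beta$ and $x\in F$. Lemma \ref{lm:local} and \eqref{eq:L} now give the lower bound
$$L(m,N)\ge q^{(m-1)(m-2)/2}(160m^3)^{-m/2}.$$

It remains to make the entries small without changing the feasible set. Define invertible maps $D$ and $Q$ of $\RR^m$ by
$$(Dz)_i=z_i-z_{i-1},\qquad(Qz)_i=z_i-qz_{i+1},\qquad\text{where }z_0=z_{m+1}=0.$$
Multiply the equations by $QD$. We have $D\gamma=(q^{m-1},\dots,q,1)$, so $QD\gamma=e_m$, and the column of $y$ becomes $2e_m$. Every other column consists of consecutive ones. The map $D$ sends it to a vector with entries in $\{0,\pm1\}$, and $Q$ sends that to a vector with entries of absolute value at most $q+1$. This proves Theorem \ref{th:entry}.

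\section*{Conclusion}

For one linear program followed by pure dynamic programming, the exponent $m+1$ of $\Delta$ in \cite{G} can be lowered to $m/2+O(1)$, and no further. In terms of the largest entry, the optimal exponent is $m^2/2+O(m)$. In the same model, $2^{\Omega(m\log m)}$ gates are needed already when $n$ and $\Delta$ are polynomial in $m$. The exponent of $1/\varepsilon$ in a sound approximating circuit must also grow linearly with $m$.

Two constants remain undetermined. When the circuit may depend on the sorted order of the costs, our results place the exponent of $\Delta$ between $m/4-O(1)$ and $m/2+O(1)$. For approximation we have not proved an upper bound that matches Theorem \ref{th:apx}.

\end{document}
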